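# Kantorovich Duality for CO-Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** CO-Optimal Transport (COOT) compares two datasets by coupling both their samples and their features. The problem is nonconvex, and its authors asked whether it has a continuous duality theory on which stochastic solvers could be built. We show that COOT equals, up to an explicit error, an ordinary optimal transport problem between the laws of random $k\times k$ mini-batches. If one dataset has at most $N$ rows and columns and the other is arbitrary, the error is $O((\log^2N/k)^{1/4})$, and we prove a matching lower bound. For entropic COOT, the bound requires only bounded measurable data. For the Euclidean Gromov–Wasserstein distance, it does not depend on the dimension. As consequences, we obtain model selection in COOT distance without a curse of dimensionality, and an exponential improvement of the inverse counting lemma for graphons.

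## 1 Introduction

Much of the usefulness of optimal transport (OT) comes from Kantorovich duality. It expresses the transport cost as a concave maximization of an expectation. This gives certificates of optimality and stochastic algorithms that apply to continuous distributions [5].

For data in different spaces, one turns to the Gromov–Wasserstein distance (GW) [2] or to the COOT problem of Redko, Vayer, Flamary and Courty [1]. Both are nonconvex. The conclusion of [1] asks for a continuous version of COOT and a duality theory leading to stochastic optimization. The continuous problem has since been defined [3, 4]. Variational formulas are known for GW [6, 7, 8], but they retain an outer problem that is nonconvex in general. Averaging over independent mini-batches [9] inherits the slow convergence of empirical GW, whose rate is $k^{-2/d}$ in dimension $d>4$ [6].

In this work, we show that optimally *coupling* the mini-batches removes both the nonconvexity and the exponential batch size. Our main result determines the batch size needed for accuracy $\varepsilon$ on matrices of size $N$: it is
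$$\Theta(\log^2N/\varepsilon^4).$$
Only the simpler of the two datasets enters the upper bound.

Section 2 states the duality, proves it sharp and derives a stochastic algorithm. Section 3 treats GW and the cut distance, and discusses the closest earlier work. Section 4 gives a statistical application. The proofs are in the supplementary materials.

## 2 Duality for CO-Optimal transport

**Notations.** All spaces are standard Borel, and $\Pi(\mu,\mu')$ is the set of couplings of $\mu$ and $\mu'$. We write $\mathrm{KL}$ for relative entropy, $I$ for mutual information and $\mathrm{TV}\in[0,1]$ for total variation. Logarithms are natural, and $C,c_0$ are positive absolute constants. Unless stated otherwise, the loss $L:[0,1]^2\to[0,1]$ is $\ell$-Lipschitz in each argument.

### 2.1 The mini-batch transport problem

A *dataset* is a measurable map $X:A\times B\to[0,1]$, where $(A,w)$ is a probability space of samples and $(B,v)$ is one of features. Finite spaces give the weighted matrices of [1]. Following [3, 4], let
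$$\mathrm{COOT}(X,X')=\inf_{\substack{\pi^s\in\Pi(w,w')\\ \pi^v\in\Pi(v,v')}}\iint L\big(X(a,b),X'(a',b')\big)\,d\pi^s(a,a')\,d\pi^v(b,b').$$

Draw $a_1,\dots,a_k\sim w$ and $b_1,\dots,b_k\sim v$ independently. The *batch* $X_{[k]}$ is the matrix $(X(a_i,b_j))_{i,j\le k}$. We compare two batches entry by entry:
$$c_k(M,M')=\frac1{k^2}\sum_{i,j}L(M_{ij},M'_{ij}).$$
Let $W_k(X,X')$ be the minimum of $\mathbb E\,c_k(X_{[k]},X'_{[k]})$ over all couplings of the two random matrices. This is a linear OT problem on a compact space, so
$$W_k(X,X')=\max\big\{\mathbb Ef(X_{[k]})+\mathbb Eg(X'_{[k]})\ :\ f(M)+g(M')\le c_k(M,M')\big\}.\tag{1}$$

**Illustration.** For $k=1$, problem (1) compares the histograms of the entries. For general $k$, its value is unchanged if $c_k(M,M')$ is replaced by $\mathrm{COOT}(M,M')$. Indeed, the latter is attained at a pair of permutations [1]. One can permute $M'$ optimally and then shuffle both matrices by the same uniform permutations, which restores their laws. Thus $W_k$ differs from the usual mini-batch estimator only in that the two batches are coupled optimally.

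### 2.2 Properties of the dual

Let $h_X(\delta)$ be the least value of $\log(nd)$ such that $X$ is within $\delta$, in $L^1(w\otimes v)$, of a dataset that is constant on the blocks of a partition into $n$ sample classes and $d$ feature classes. It is finite for every $\delta>0$. An $n\times d$ matrix has $h_X(0)\le\log(nd)$. A dataset on $[0,1]^p\times[0,1]^q$ that is 1-Lipschitz for the supremum norm has $h_X(\delta)\le(p+q)\log\lceil1/\delta\rceil$.

**Theorem 1 (Strong duality).** *Let $k\ge16$, $\delta\ge0$ and $h=\min\{h_X(\delta),h_{X'}(\delta)\}$. Then*
$$0\le \mathrm{COOT}(X,X')-W_k(X,X')\le 2\ell\delta+5\Big(\frac{h^2}{k}\Big)^{1/4}+\frac1k .$$
*In particular, $\mathrm{COOT}=\sup_kW_k$ for all datasets.*

The proof also rounds any coupling of the batches to random couplings $(\pi^s,\pi^v)$, losing at most the same error in expectation. For $L(x,y)=|x-y|$, the theorem gives a Kantorovich–Rubinstein formula:
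$$\mathrm{COOT}(X,X')=\sup_k\ \sup_{f\text{ 1-Lipschitz for }c_k}\ \mathbb Ef(X_{[k]})-\mathbb Ef(X'_{[k]}).\tag{2}$$

One might expect the true error to be of order $\sqrt{h/k}$. In fact, Theorem 1 is sharp in $h$ and $k$ simultaneously.

**Theorem 2 (The rate is optimal).** *Let $L(x,y)=(x-y)^2$. For all large $N$ and all $1\le k\le N^{1/5}$, there are matrices $X,X'$ with entries in $[0,1]$, uniform weights and at most $N$ rows and columns such that*
$$\mathrm{COOT}(X,X')-W_k(X,X')\ge c_0\min\Big\{1,\Big(\frac{\log^2N}{k}\Big)^{1/4}\Big\}.$$

With entropic regularization, no measure of complexity is needed. As in [1], let $\mathrm{COOT}_\eta$ be the problem obtained by adding $\eta\,\mathrm{KL}(\pi^s|w\otimes w')+\eta\,\mathrm{KL}(\pi^v|v\otimes v')$ to the objective. Write $x=(a_i,b_i)_{i\le k}$ and $x'=(a'_i,b'_i)_{i\le k}$. Let $W_{k,\eta}$ be the infimum of $\mathbb Ec_k+\frac\eta kI(x;x')$ over couplings of $x$ and $x'$. By entropic OT duality [10],
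$$W_{k,\eta}=\sup_{f,g}\ \mathbb E\Big[f(x)+g(x')-\frac\eta k\Big(e^{k(f(x)+g(x')-c_k)/\eta}-1\Big)\Big],\tag{3}$$
where $f,g$ are bounded and measurable, and $x,x'$ are now *independent*.

**Theorem 3 (Entropic duality).** *For all datasets, $0<\eta\le1$ and $k\ge16$,*
$$0\le\mathrm{COOT}_\eta-W_{k,\eta}\le\frac{6+5\eta\log k}{(\eta^2k)^{1/4}} .$$

### 2.3 Optimization algorithm and complexity

Problem (3) is an unconstrained concave maximization whose gradient is estimated without bias from two batches. Any choice of potentials, including a parametric one, gives a lower bound on the global optimum.

The unregularized problem can be treated in the same way. Let $X'$ be an $n'\times d'$ matrix, and let $X$ be accessible only by sampling. Index the possible batches $M'_y$ of $X'$ by a set $\mathcal Y$ of size $(n'd')^k$. Then $W_k$ is the maximum over $g\in[0,1]^{\mathcal Y}$ of the concave function
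$$\Phi(g)=\mathbb E\min_y\big(c_k(X_{[k]},M'_y)-g_y\big)+\mathbb E\,g_{y'},$$
where $y'$ is the index of a random batch of $X'$.

**Algorithm 1 (Stochastic dual ascent).** Start from $g=0$, repeat the following steps $T$ times, and return the average iterate $\bar g$.

1. Draw $X_{[k]}$ and $y'$.
2. Find a minimizer $y$ of $c_k(X_{[k]},M'_y)-g_y$.
3. Add $\sqrt{|\mathcal Y|/(2T)}\,(e_{y'}-e_y)$ to $g$ and project onto $[0,1]^{\mathcal Y}$.

The standard bound for stochastic subgradient methods gives $\mathbb E\Phi(\bar g)\ge W_k-\sqrt{2|\mathcal Y|/T}$. By Theorem 1, the global value is reached within $\varepsilon$ in time $\exp(O(\log^3(n'd')/\varepsilon^4))$, whatever $X$ is. The gain here is convexity. For two finite matrices, enumeration in the style of [11, 12] has a better worst-case running time.

## 3 Relation with other distances

**Gromov–Wasserstein.** A *network* is a probability space $(\Omega,\mu)$ with a measurable map $U:\Omega^2\to[0,1]$, not necessarily symmetric. Set
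$$\mathrm{GW}(U,U')=\inf_{\pi\in\Pi(\mu,\mu')}\iint L\big(U(x,y),U'(x',y')\big)\,d\pi(x,x')\,d\pi(y,y').$$
Define $W_k$ from the batches $U[x]=(U(x_i,x_j))_{i,j\le k}$, with $x\sim\mu^{\otimes k}$.

**Proposition 1.** *Let $k\ge16$.*

*(i) Suppose that $U'$ is within $\delta$ in $L^1$ of a network that is constant on the blocks of a partition into at most $e^h$ classes. Then*
$$|\mathrm{GW}-W_k|\le2\ell\delta+5(h^2/k)^{1/4}+1/k.$$

*(ii) Let $L$ be the squared loss. Let $U(x,y)=\langle p(x),q(y)\rangle$ and $U'(x',y')=\langle p'(x'),q'(y')\rangle$, where the four maps take values in unit balls of separable Hilbert spaces (negative entries are allowed). Then*
$$|\mathrm{GW}-W_k|\le C(\log k/k)^{1/4}.$$

After rescaling, part (ii) covers inner products, Gaussian kernels and squared Euclidean distances on the unit ball, in every dimension.

**Cut distance.** A *graphon* is a symmetric network on $[0,1]$. For a kernel $D$ and a probability measure $\pi$, let
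$$\|D\|_{\square,\pi}=\sup_{S,S'}\Big|\int_{S\times S'}D\,d\pi\,d\pi\Big|.$$
For matrices we use the uniform measure. The cut distance $\delta_\square(U,U')$ is the infimum of $\|U-U'\|_{\square,\pi}$ over couplings $\pi$. The random graph $G(k,U)$ joins $i$ and $j$ independently with probability $U(x_i,x_j)$. Let $W_k^\square$ be the minimum of $\mathbb E\|G-G'\|_\square$ over couplings of $G(k,U)$ and $G(k,U')$.

**Proposition 2.** *For all graphons, $|\delta_\square(U,U')-W_k^\square|\le Ck^{-1/8}$. In particular, if the homomorphism densities in $U$ and $U'$ of every $k$-vertex simple graph differ by at most $2^{-k^2}$, then*
$$\delta_\square(U,U')\le Ck^{-1/8}.$$

Under the same hypothesis, the inverse counting lemma of Borgs, Chayes, Lovász, Sós and Vesztergombi gives $50/\sqrt{\log k}$ (see [13] and [14, Lemma 10.32]). The required subgraph size therefore drops from exponential to polynomial in $1/\varepsilon$.

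**Hierarchical OT and convex hierarchies.** Transport between mini-batches was proposed in [15]. The laws of sampled distance matrices determine a metric measure space [16] and give lower bounds on GW [17]. For continuous kernels on compact spaces, the qualitative limit $W_k\to\mathrm{GW}$ follows from de Finetti's theorem, and we do not claim it as new. Our contribution is the uniform rate and its optimality. Other hierarchies for GW appear in [18, 19].

The upper bound uses correlation rounding, that is, conditioning on a few variables to make the others nearly independent [20, 21, 22]. The relaxations in those works impose the marginal constraints *after every conditioning*, so they are not transport problems. A coupling of batches satisfies no such constraints, and conditioning damages its marginals. Controlling this damage is the main step in Theorem 1, and Theorem 2 shows that the resulting loss cannot be avoided.

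## 4 Application to model selection

In this section $L(x,y)=|x-y|$. Formula (2) supplies the test functions needed for minimum distance estimation [23].

**Proposition 3.** *Let $0<\varepsilon,\beta<1$ and $h\ge1$. Let $Y_1,\dots,Y_M$ be known datasets with $h_{Y_j}(\varepsilon)\le h$, and let $X$ be an arbitrary unknown dataset. From one batch $X_{[k]}$ with*
$$k\ge C\big(h^2\varepsilon^{-4}+\varepsilon^{-2}\log(2M/\beta)\big),$$
*one can select an index $\hat\jmath$ such that, with probability at least $1-\beta$,*
$$\mathrm{COOT}(X,Y_{\hat\jmath})\le3\min_j\mathrm{COOT}(X,Y_j)+5\varepsilon .$$

For Lipschitz models, this batch size is polynomial in the latent dimension. The factor $h^2$ is necessary for every procedure, even with two candidates.

**Proposition 4.** *For $N=2^{3m}$, there are weighted binary $N\times N$ matrices $X,X'$ with $\mathrm{COOT}(X,X')\ge1/64$ whose batches of size $k\le m^2/8$ are at total variation distance $o(1)$ as $m\to\infty$.*

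## 5 Discussion and conclusion

COOT has a Kantorovich dual whose potentials are functions of small mini-batches, and we have determined how large these batches must be. The dual is concave, but the potentials range over a very large space, and we make no claim of polynomial running time. It remains to find small families of potentials that suffice for structured data. We also do not know the optimal exponents in Theorem 3, Proposition 1(ii) or Proposition 2.

---

# Supplementary materials

Section A proves the results of Section 2, together with Proposition 1(i). Sections B and C prove the remaining results of Sections 3 and 4.

## A Proofs from Section 2

### A.1 Two lemmas on couplings

The first lemma is a version of the rounding step of [24], with an added entropy estimate.

**Lemma 1 (Repair).** *Let $\bar\pi$ be a probability measure with marginals $\bar\mu\ll\mu$ and $\bar\mu'\ll\mu'$. There are a coupling $\pi\in\Pi(\mu,\mu')$, depending measurably on $\bar\pi$, and a number $\Delta\in[0,1]$ such that*
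$$\mathrm{TV}(\pi,\bar\pi)\le\Delta\le\mathrm{TV}(\bar\mu,\mu)+\mathrm{TV}(\bar\mu',\mu'),$$
$$\mathrm{KL}(\pi|\mu\otimes\mu')\le\mathrm{KL}(\bar\pi|\mu\otimes\mu')+3\Delta\log(e/\Delta).$$

*Proof.* Divide $\bar\pi$ by $\max\{1,\frac{d\bar\mu}{d\mu}(x)\}\max\{1,\frac{d\bar\mu'}{d\mu'}(x')\}$. This gives a measure $\pi_0\le\bar\pi$ with marginals $\mu_0\le\mu$ and $\mu_0'\le\mu'$. Its missing mass $\Delta$ is at most the sum of the two total variations. If $\Delta=0$, take $\pi=\bar\pi$. Otherwise set
$$\pi=\pi_0+(\mu-\mu_0)\otimes(\mu'-\mu_0')/\Delta .$$
This is a coupling. Both $\pi$ and $\bar\pi$ dominate $\pi_0$, which proves the first claim.

For the second, assume that $\bar\pi$ has finite entropy. Let $\bar p$ and $p_0$ be the densities of $\bar\pi$ and $\pi_0$ with respect to $\mu\otimes\mu'$. The added measure has mass $\Delta$ and density at most $1/\Delta$. Convexity of KL gives
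$$\mathrm{KL}(\pi|\mu\otimes\mu')\le\int p_0\log p_0+(1-\Delta)\log\tfrac1{1-\Delta}+2\Delta\log\tfrac1\Delta .$$
The middle term is at most $\Delta$. Superadditivity of $t\log t$, together with Jensen's inequality for $\bar p-p_0$, gives
$$\int p_0\log p_0\le\int\bar p\log\bar p+\Delta\log\tfrac1\Delta.\qquad\square$$

**Lemma 2 (A de Finetti theorem for couplings).** *Let $k\ge16$, and let the pairs $z_i=(x_i,x'_i)$, $i\le k$, be exchangeable. Suppose that $x\sim\mu^{\otimes k}$, $x'\sim\mu'^{\otimes k}$ and $I(x;x')\le kh$. Put $\epsilon=\sqrt h\,k^{-1/4}$. There are $t\le\sqrt k/2$ and couplings $\pi_J\in\Pi(\mu,\mu')$, indexed by $J=(z_1,\dots,z_t)$, such that*
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(z_{t+1},z_{t+2}\mid J),\ \pi_J\otimes\pi_J\big)\le5\epsilon .\tag{4}$$
*If $h\ge1$, then also*
$$\mathbb E\,\mathrm{KL}(\pi_J|\mu\otimes\mu')\le I(x;x')/k+h/\sqrt k+5\epsilon\log k.\tag{5}$$

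*Proof.* **Decorrelation.** For $0\le m<k$, let
$$d_m=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(z_{m+1}\mid z_{\le m})\,\big|\,\mu\otimes\mu'\big)\ge0 .$$
The chain rule and exchangeability give
$$\sum_{m<k}d_m=I(x;x'),\qquad d_{m+1}-d_m=I(z_{m+1};z_{m+2}\mid z_{\le m})\ge0 .$$
Hence $d_m\le I(x;x')/(k-m)$. Take $T=\lceil\sqrt k/4\rceil\le\sqrt k/2$. Then $d_T\le2h$, so some $t<T$ satisfies $d_{t+1}-d_t\le2h/T$. Let $\bar\pi_J=\mathrm{Law}(z_{t+1}\mid J)$. By Pinsker's inequality,
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(z_{t+1},z_{t+2}\mid J),\ \bar\pi_J\otimes\bar\pi_J\big)\le\sqrt{h/T}\le2\epsilon .\tag{6}$$

**Damage to the marginals.** The variable $J$ may have infinite entropy, but it carries little information about the remaining $x_i$. By independence of the $x'_i$ and exchangeability,
$$I(x;x'_{m+1}\mid x'_{\le m})=I(x,x'_{\le m};x'_{m+1})=I(x,x'_{\le m};x'_k).$$
These increments are nondecreasing in $m$, so $I(x;x'_{\le t})\le\frac tkI(x;x')\le th$. Independence of the $x_i$ now gives
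$$(k-t)\,I(x_{t+1};J)\le I(x_{>t};J)=I(x_{>t};x'_{\le t}\mid x_{\le t})\le I(x;x'_{\le t})\le th .$$
By Pinsker's inequality, the first marginal of $\bar\pi_J$ is at expected total variation distance at most $\sqrt{th/k}\le\epsilon/\sqrt2$ from $\mu$. The same argument applies to the second marginal.

**Repair.** Apply Lemma 1 to $\bar\pi_J$ to obtain $\pi_J$, with $\mathbb E\Delta\le\sqrt2\,\epsilon$. The measures $\pi_J\otimes\pi_J$ and $\bar\pi_J\otimes\bar\pi_J$ differ by at most $2\Delta$. Together with (6), this proves (4).

Finally,
$$\mathbb E\,\mathrm{KL}(\bar\pi_J|\mu\otimes\mu')=d_t\le\frac{I(x;x')}{k-t}\le\frac{I(x;x')}k+\frac h{\sqrt k}.$$
The function $\Delta\log(e/\Delta)$ is concave and increasing on $[0,1]$. If $h\ge1$, then $\epsilon\ge k^{-1/4}$, so its expectation is at most $\sqrt2\,\epsilon\log k$. This proves (5). ∎

### A.2 Proofs of Theorem 1 and Proposition 1(i)

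We start with networks. Drawing $k$ independent pairs from a coupling shows that $W_k\le\mathrm{GW}+1/k$, where the last term accounts for the diagonal.

Conversely, take a coupling of the batches with cost $V$. Lift it to a coupling of $x$ and $x'$ by drawing each from its conditional law given its batch. Apply a common uniform permutation to make the pairs exchangeable. If $U''$ is the block approximation of $U'$, then
$$\mathbb E\,L\big(U(x_1,x_2),U''(x'_1,x'_2)\big)\le V+1/k+\ell\delta .$$

Replace each $x'_i$ by its class. The mutual information is then at most $kh$. By (4), the expected GW cost of $\pi_J$, between $U$ and the finite network of classes, is at most
$$V+1/k+\ell\delta+5\sqrt h\,k^{-1/4}.$$
Lift $\pi_J$ to $\Omega\times\Omega'$ by drawing a point from $\mu'$ conditioned on its class. Replacing $U''$ by $U'$ costs at most another $\ell\delta$. This proves Proposition 1(i).

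Given a dataset $X$, define a network on $(A\times B,w\otimes v)$ by
$$U\big((a,b),(\tilde a,\tilde b)\big)=X(a,\tilde b).\tag{7}$$
Its batch is exactly $X_{[k]}$. The GW cost of a coupling of two such networks is the COOT cost of its projections $(\pi^s,\pi^v)$. Every pair of projections arises, from $\pi^s\otimes\pi^v$. Thus GW equals COOT, and the upper bound in Theorem 1 follows, after exchanging the datasets if necessary.

For the lower bound, draw the sample pairs from $\pi^s$ and the feature pairs from $\pi^v$, all independently. This shows that $W_k\le\mathrm{COOT}$. Letting $k\to\infty$ and then $\delta\to0$ gives the last assertion. ∎

### A.3 Proof of Theorem 3

The coupling $(\pi^s\otimes\pi^v)^{\otimes k}$ shows that $W_{k,\eta}\le\mathrm{COOT}_\eta$.

For the converse, it suffices to consider couplings with objective at most $1$. These have $I(x;x')\le k/\eta$. Symmetrization does not increase the objective, by convexity of KL. Apply Lemma 2 to the networks (7), with $h=1/\eta$.

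The reference measure is a product, so the entropies of the two projections of $\pi_J$ sum to at most the entropy of $\pi_J$. By (4) and (5), the gap is at most
$$\frac1k+5\epsilon+\frac1{\sqrt k}+5\eta\epsilon\log k,\qquad\epsilon=(\eta^2k)^{-1/4}.$$
Since $1/k+1/\sqrt k\le\epsilon$, the theorem follows. ∎

### A.4 Proof of Theorem 2

The construction uses the Merlin–Arthur protocol for indexing [25] and a majority random access code [26]. Together they produce a very large family of equally good solutions. We then add a reward for moving mass along paths. An exact coupling has no net flow along a path and cannot collect this reward. A coupling of batches can collect it, because a random choice of solution hides the resulting imbalance.

We use entries in $[-3,3]$. Rescaling them to $[0,1]$ divides the gap by $36$. Both COOT and $W_k$ equal $\mathbb EX^2+\mathbb EX'^2$ minus twice the best achievable correlation. We therefore study
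$$S(\pi^s,\pi^v)=\iint XX'\,d\pi^s\,d\pi^v .$$

**Step 1: the matrices.** Let $m$ be even, let $2^r\ge m^4$, and put $F=\mathbb F_2^r$ and $\kappa=1/10$.

Fix a multiset $\Xi$ of $m^4$ vectors in $\{\pm1\}^{m^2}$ such that
$$\Big|\mathbb E_{\xi\in\Xi}|\langle\xi,\psi\rangle|-\sqrt{2/\pi}\,\|\psi\|_2\Big|\le C\qquad\text{for all }\psi\in[-1,1]^{m^2}.\tag{8}$$
For $\xi$ uniform on the cube, (8) follows from the Berry–Esseen bound in Wasserstein distance, whose error is $C\sum_u|\psi_u|^3/\|\psi\|_2^2\le C$. By symmetrization and contraction, replacing the cube by $m^4$ independent draws adds an expected uniform error of at most $4m^2/\sqrt{m^4}=4$. So $\Xi$ exists.

There are $r^2m^2$ *paths*, indexed by $c=(j,u,i)\in[r]\times[m^2]\times[r]$. Each has nodes $(c,p)$, $p\in[m]$. Let $\mathcal V$ be the set of all nodes.

The following samples and features all have uniform weights.

- A sample of $X$ is $a=(c,p,\pm,\alpha)$ with $\alpha\in F$. Let $\tilde p=p\pm1$ if this lies in $[m]$, and $\tilde p=p$ otherwise. Then $\tilde p$ is also uniform.
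- A sample of $X'$ is $a'=(c',p',\alpha')$, with $c'=(j',u',i')$ and $\alpha'\in F$.
- A feature of $X$ is $b=(\beta,\sigma,\xi)\in F\times\{\pm1\}^r\times\Xi$.
- A feature of $X'$ is $b'=(\beta',\sigma')\in F\times\{\pm1\}^r$.

Each of these sets has at most $2^{4r}$ elements.

Put $\omega(a)=(-1)^{\max(p,\tilde p)}$ if $p\ne\tilde p$, and $\omega(a)=0$ otherwise. For a sign matrix $R$ indexed by $\mathcal V\times F$, define
$$X(a,b)=\tfrac12\big(R_{(c,p),\beta}+R_{(c,\tilde p),\beta}\big)+\kappa\,\sigma_j\xi_u(-1)^{\alpha\cdot\beta}+\frac{\kappa^2}m\,\omega(a)(-1)^{\alpha_i},$$
$$X'(a',b')=R_{(c',p'),\beta'}+\sigma'_{j'}(-1)^{\alpha'\cdot\beta'}+(-1)^{p'+\alpha'_{i'}} .$$

Call $(a,a')$ *adjacent* if $c'=c$ and $p'\in\{p,\tilde p\}$. On adjacent pairs,
$$\omega(a)(-1)^{p'}=2p'-p-\tilde p.\tag{9}$$

**Step 2: the choice of $R$.** We can choose $R$ so that the following hold with $\zeta=Cm^{-3/2}$.

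(a) Let $(z,z')$ be any coupling of two uniform nodes, and let $(\beta,\beta')$ be an independent coupling of two uniform elements of $F$. Then
$$\big|\mathbb E\,R_{z\beta}R_{z'\beta'}-\mathbb P(z=z')\,\mathbb P(\beta=\beta')\big|\le\zeta .$$

(b) Let $Z$ be the sum of the last two terms of $X$, or of $X'$, with a zero row appended. For all maps $\varphi$ from $\mathcal V$ to its rows and $\varphi'$ from $F$ to its columns,
$$\big|\mathbb E_{z,\beta}\,R_{z\beta}\,Z(\varphi(z),\varphi'(\beta))\big|\le\zeta .$$

To see this, take $R$ uniformly at random. By Birkhoff's theorem, (a) need only be checked for pairs of permutations. There are then at most $e^{Cr(|\mathcal V|+|F|)}$ conditions in all. By the bounded differences inequality, each fails with probability at most $2e^{-\zeta^2|\mathcal V||F|/C}$. Since $r/|\mathcal V|+r/|F|\le Cm^{-3}$, a union bound suffices.

Let $S_0$, $\kappa S_1$ and $\kappa^2S_2/m$ be the correlations between the first, second and third terms of $X$ and $X'$, respectively. Suppose that $\pi^v$ is a coupling and that both marginals of $\pi^s$ have density at most $2$.

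The cross terms between second and third terms vanish. Indeed, the third terms do not depend on the feature, and the second terms have mean zero over features.

Each of the two cross terms between $R$ and a matrix $Z$ is at most $2\zeta$ in absolute value. This follows by averaging (b) over random maps drawn from the conditional laws, where a node of density $f$ is sent to the zero row with probability $1-f/2$. Therefore
$$\big|S-S_0-\kappa S_1-\kappa^2S_2/m\big|\le4\zeta .\tag{10}$$

**Step 3: upper bound for exact couplings.** Let $\pi^s,\pi^v$ be couplings, and set
$$\delta=\max\{\pi^s(\text{not adjacent}),\ \pi^v(\beta\ne\beta')\},\qquad o=\tfrac12+\tfrac1{2m}.$$

Apply (a) with $z$ equal to $(c,p)$ or $(c,\tilde p)$ with equal probability. On an adjacent pair, $z=z'$ has probability $1/2$, or $1$ if $p=\tilde p$. Since $\mathbb P(p=\tilde p)=1/m$, we obtain
$$S_0\le o-\delta/2+\zeta .$$

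Let $J_{ju}\in F$ be a most likely value of $\alpha+\alpha'$ given $(j,u)$, and let $\theta=\pi^s(\alpha+\alpha'\ne J_{ju})$. Put
$$\psi_{ju}(\beta)=\mathbb E_{\pi^s}\big[(-1)^{(\alpha+\alpha')\cdot\beta}\mid j,u\big].$$
By Parseval's identity, $\mathbb E_\beta\psi_{ju}(\beta)^2$ is the collision probability of the conditional law of $\alpha+\alpha'$. Its average over $(j,u)$ is thus at most $1-\theta$.

Replacing $j'$ by $j$ and $\beta'$ by $\beta$ changes $S_1$ by at most $4\delta$. Writing $\psi_j=(\psi_{ju})_u$ and using (8) and Jensen's inequality,
$$S_1\le4\delta+\frac1{rm^2}\sum_j\mathbb E_{\beta,\xi}|\langle\xi,\psi_j(\beta)\rangle|\le4\delta+\frac{\sqrt{2/\pi}}m\Big(1-\frac\theta2\Big)+\frac C{m^2}.$$

For $c=(j,u,i)$, let $s_c=(-1)^{(J_{ju})_i}$. The function
$$g(a,a')=s_{c'}(2p'-m-1)-s_c(p+\tilde p-m-1)$$
has mean zero under every coupling, and $|g|\le2m-2$. On adjacent pairs, $|g|\le1$. If moreover $\alpha+\alpha'=J_{ju}$, then (9) shows that $g$ equals the integrand of $S_2$. Hence
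$$S_2\le2\theta+2m\delta .$$

Insert the three bounds in (10). The coefficient of $\delta$ is $-\frac12+4\kappa+2\kappa^2<0$. The coefficient of $\theta/m$ is $-\kappa/\sqrt{2\pi}+2\kappa^2<0$. Every pair of exact couplings therefore satisfies
$$S\le S^*+Cm^{-3/2},\qquad S^*=o+\kappa\sqrt{2/\pi}/m .\tag{11}$$

**Step 4: a better coupling of batches.** Now draw the $J_{ju}$ independently and uniformly from $F$, so that the $s_c$ are independent uniform signs. Let $\lambda_e=2\min(e,m-e)/m$ for $0\le e\le m$.

Define $\pi^s_J$ as follows. Draw $a$ uniformly, and set $c'=c$ and $\alpha'=\alpha+J_{ju}$. If $p=\tilde p$, set $p'=p$. If $\{p,\tilde p\}=\{e,e+1\}$, set $p'=e+1$ with probability $(1+s_c\lambda_e)/2$, and $p'=e$ otherwise. The second marginal of $\pi_J^s$ has density $1+s_{c'}\tau_{p'}$, where
$$\tau_p=(\lambda_{p-1}-\lambda_p)/2=\pm1/m,\qquad\textstyle\sum_p\tau_p=0 .$$

Define $\pi^v_J$ by drawing $b$ uniformly and setting
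$$\beta'=\beta,\qquad\sigma'_j=\sigma_j\operatorname{sign}\Big(\sum_u\xi_u(-1)^{J_{ju}\cdot\beta}\Big),$$
with $\operatorname{sign}0=1$. This is an exact coupling, because $\sigma$ is uniform and independent of $(\beta,\xi)$.

The average $\mathbb E_J\pi_J^s$ is an exact coupling supported on adjacent pairs, so (a) gives $\mathbb E_JS_0\ge o-\zeta$. By (8), $S_1\ge\sqrt{2/\pi}/m-C/m^2$. By (9), $S_2=\frac1m\sum_e\lambda_e=\frac12$. Thus
$$\mathbb E_J\,S(\pi^s_J,\pi^v_J)\ge S^*+\frac1{200m}-Cm^{-3/2}.\tag{12}$$

Given $J$, draw $k$ sample pairs from $\pi^s_J$ and $k$ feature pairs from $\pi^v_J$, all independently. The indices of $X$ have the correct joint law. The features of $X'$ have the correct law and are independent of its samples.

It remains to correct the law $P$ of the samples of $X'$, which should be the uniform product law $Q$. If $\tilde s$ is an independent copy of $s$, then
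$$e^{\mathrm{KL}(P|Q)}\le\int\Big(\frac{dP}{dQ}\Big)^2dQ=\mathbb E\Big(1+\frac1{r^2m^4}\sum_cs_c\tilde s_c\Big)^k\le\exp\Big(\frac{k^2}{2r^2m^6}\Big).$$
Marton's inequality [27] states that $P$ can be coupled to a product law $Q$ so that the expected fraction of differing coordinates is at most $\sqrt{\mathrm{KL}(P|Q)/(2k)}$. Here this is at most $\sqrt k/(2rm^3)$.

Resample the samples of $X'$ through this coupling. The result is a coupling of the two batch laws. Since $|XX'|\le6$, its correlation is at least the right side of (12) minus $6\sqrt k/(rm^3)$.

**Step 5: parameters.** Take $r=\lfloor\frac14\log_2N\rfloor$. Let $m$ be the least even integer above $\max\{m_0,70(k/r^2)^{1/4}\}$, where $m_0$ is a large absolute constant. For large $N$ and $k\le N^{1/5}$, the condition $m^4\le2^r$ holds. The batch correlation then exceeds the bound (11) by at least $1/(400m)$, which proves the theorem. ∎

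## B Proofs from Section 3

### B.1 Proof of Proposition 1(ii)

Product couplings give $W_k\le\mathrm{GW}+4/k$.

For the converse, associate with a probability measure $\pi$ the pair of Hilbert–Schmidt operators
$$M(\pi)=(M_p,M_q)=\Big(\int p\otimes p'\,d\pi,\ \int q\otimes q'\,d\pi\Big),$$
and put $\mathcal Q(M)=\langle M_p,M_q\rangle$. A coupling has GW cost $K-2\mathcal Q(M(\pi))$, where $K=\|U\|_2^2+\|U'\|_2^2$.

Take a coupling of $x$ and $x'$. Let $\hat\pi$ be the empirical measure of the $k$ pairs, and let $\hat M=M(\hat\pi)$. The expected batch cost is at least $K-2/k-2\,\mathbb E\mathcal Q(\hat M)$.

Fix $r\ge2$. Let $P$ project onto the top $r$ eigenvectors of $\Sigma=\mathbb E\,p\otimes p$, and let $\hat\Sigma$ be the empirical version of $\Sigma$. Since $\operatorname{tr}\Sigma\le1$ and $\|p'\|\le1$,
$$\|(1-P)\hat M_p\|_{HS}^2\le\|(1-P)\hat\Sigma(1-P)\|_{op}\le1/r+\|\hat\Sigma-\Sigma\|_{HS}.$$
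The last term has expectation at most $k^{-1/2}$. The same argument applies to $p'$, $q$ and $q'$.

So $\hat M$ is at mean squared distance at most $C(1/r+k^{-1/2})$ from a fixed ball of radius $\sqrt2$ and dimension at most $2r^2$. Let $J$ be the point nearest to $\hat M$ in an $r^{-1/2}$-net of this ball. Then
$$H(J)\le Cr^2\log r,\qquad\mathbb E\big\|\hat M-\mathbb E[\hat M\mid J]\big\|^2\le C(1/r+k^{-1/2}).$$

Put $\bar\pi_J=\mathbb E[\hat\pi\mid J]$. Since $\mathcal Q$ is a bounded quadratic form,
$$\mathbb E\mathcal Q(\hat M)\le\mathbb E\mathcal Q(M(\bar\pi_J))+C(1/r+k^{-1/2}).$$
By convexity and independence, the first marginal $\bar\mu_J$ of $\bar\pi_J$ satisfies
$$\mathbb E\,\mathrm{KL}(\bar\mu_J|\mu)\le\frac1k\sum_iI(x_i;J)\le\frac{H(J)}k.$$
The second marginal satisfies the same bound. Lemma 1 turns $\bar\pi_J$ into a coupling and changes $\mathcal Q$ by at most $4\Delta$. By Pinsker's inequality,
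$$\mathrm{GW}-W_k\le C\big(1/r+k^{-1/2}+r\sqrt{\log r/k}\big).$$
Take $r=1+\lceil(k/\log k)^{1/4}\rceil$. ∎

### B.2 Proof of Proposition 2

We may assume $k\ge16$. We use three standard facts from [14, Chapters 9 and 10].

- Every graphon is within $\delta$ in cut norm of a step graphon with at most $e^{C/\delta^2}$ classes.
- For a symmetric kernel with $|D|\le1$, we have $\mathbb E\|D[x]\|_\square\le\|D\|_\square+Ck^{-1/4}$.
- We have $\mathbb E\|G(k,U)-U[x]\|_\square\le Ck^{-1/2}$.

Applying the last two facts to independent pairs drawn from a coupling gives $W_k^\square\le\delta_\square+Ck^{-1/4}$.

For the converse, let $U_0,U_0'$ be step approximations with error $\delta$. Lift an optimal coupling of the graphs to the class labels $z_i=(x_i,x'_i)$ of their vertices, and symmetrize. Put $D(z_1,z_2)=U_0(x_1,x_2)-U_0'(x'_1,x'_2)$. The facts above give
$$\mathbb E\|D[z]\|_\square\le W_k^\square+2\delta+Ck^{-1/4}.$$

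Apply Lemma 2 with $h=C/\delta^2$. For each $J$, choose sets $S_J,S_J'$ and a sign attaining $\|D\|_{\square,\pi_J}$, and let $\phi_J=\pm\mathbf 1_{S_J\times S'_J}D$. By (4),
$$\delta_\square(U_0,U_0')\le\mathbb E\|D\|_{\square,\pi_J}\le\mathbb E\,\phi_J(z_{t+1},z_{t+2})+Ck^{-1/4}/\delta .$$
By exchangeability, the last expectation equals its average over distinct indices larger than $t$. It is therefore at most
$$\frac{k^2\,\mathbb E\|D[z]\|_\square+k}{(k-t)(k-t-1)}\le\mathbb E\|D[z]\|_\square+Ck^{-1/2}.$$
Hence $\delta_\square(U,U')\le W_k^\square+4\delta+Ck^{-1/4}/\delta$. Take $\delta=k^{-1/8}$.

Under the hypothesis on densities, inclusion–exclusion shows that the two probabilities of any labelled graph differ by at most $2^{\binom k2-k^2}$. Summing over graphs gives
$$W_k^\square\le\mathrm{TV}\big(G(k,U),G(k,U')\big)\le2^{-k}.\qquad\square$$

## C Proofs from Section 4

### C.1 Proof of Proposition 3

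For each pair of candidates, fix a 1-Lipschitz function attaining the Kantorovich–Rubinstein dual of $W_k$ between them. Let $\mathcal F$ be this family of at most $M^2$ functions. Choose $\hat\jmath$ to minimize
$$D(j)=\max_{f\in\mathcal F}\big|f(X_{[k]})-\mathbb Ef((Y_j)_{[k]})\big| .$$

Changing one sample or one feature changes $f(X_{[k]})$ by at most $1/k$. So with probability at least $1-2M^2e^{-k\varepsilon^2}\ge1-\beta$, every $f(X_{[k]})$ is within $\varepsilon$ of its mean.

Let $j^*$ be a best candidate, at distance $d^*$ from $X$. On this event, (2) gives $D(\hat\jmath)\le D(j^*)\le d^*+\varepsilon$. Therefore $W_k(Y_{\hat\jmath},Y_{j^*})\le2d^*+2\varepsilon$. Theorem 1 with $\delta=\varepsilon$ gives $\mathrm{COOT}(Y_{\hat\jmath},Y_{j^*})\le2d^*+5\varepsilon$. The triangle inequality, which follows from (2), completes the proof. ∎

### C.2 Proof of Proposition 4

Index samples and features by $V=(\mathbb F_2^m)^3$. Both matrices have entries $a\cdot b\in\{0,1\}$. All weights are uniform, except those of the samples $a=(u,\t u,y)$ of $X$, which we write as $a=(u,u',y)$ and weight by
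$$w(a)=\frac{1+s(a)/2}N,\qquad s(a)=\mathbf 1_{u\ne0}\,(-1)^{u\cdot y}.$$

**The distance is large.** The Hadamard matrix indexed by $V^2$ has operator norm $N$. For any couplings, it follows that
$$\iint(-1)^{a\cdot b+a'\cdot b'}\,d\pi^s\,d\pi^v\le N\|\pi^s\|_2\|\pi^v\|_2 .$$
Here $\|\pi^v\|_2^2\le1/N$. Since $w(\{s=-1\})\ge1/8$,
$$\|\pi^s\|_2^2\le\sum_aw(a)\min\{w(a),1/N\}\le\frac{15}{16N}.$$
Therefore $\mathrm{COOT}\ge(1-\sqrt{15/16})/2\ge1/64$.

**The batches are close.** For a uniform $M\in\mathbb F_2^{m\times m}$, apply the linear map $(u,u',y)\mapsto(u,u',y+Mu')$ to the samples of $X$, and its inverse transpose to the features. The batch is unchanged, and the features remain uniform and independent of the samples. The samples now have density
$$\mathbb E_M\prod_{i\le k}\Big(1+\tfrac12s(a_i)(-1)^{u_i^\top Mu'_i}\Big)$$
with respect to the uniform law. This equals $1$ whenever the matrices $u_iu_i'^\top$ are linearly independent. The total variation distance is thus at most the probability that they are dependent under the uniform law.

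A given set of $t$ of these matrices sums to $AB^\top$, where $A,B$ are independent uniform $m\times t$ matrices. Counting factorizations gives $\mathbb P(\operatorname{rank}A\le j)\le2^{j(m+t)-mt}$. Given $A$, the product vanishes with probability $2^{-m\operatorname{rank}A}$. Taking $j=\lfloor\min(m,t)/4\rfloor$ gives
$$\mathbb P(AB^\top=0)\le2^{1-m\min(m,t)/4}.$$
The probability of a dependence is therefore at most
$$2\sum_{t=1}^m\big(k2^{-m/4}\big)^t+2^{k+1-m^2/4},$$
which tends to zero for $k\le m^2/8$. ∎
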